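\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\err}{\bm{e}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\F}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\I}{\bm{I}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\bt}{\bm{\theta}}
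\newcommand{\ts}{\bm{\theta}^\star}
\newcommand{\br}{\bm{\rho}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\MLE}{\mathrm{MLE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}

\title{Multinomial Logistic Bandits with Limited Adaptivity:\\
Removing the Number of Outcomes from the Leading Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multinomial logistic bandit, each $d$-dimensional arm produces one of $K+1$ outcomes. The known regret bounds grow polynomially with $K$. Their leading terms are of order $K^{5/2}d\sqrt T$ for batched algorithms, $K^{3/2}d\sqrt T$ for rarely-switching algorithms, and $d\sqrt{KT}$ when the policy may change in every round. We give two algorithms with leading term $\tilde O(d\sqrt T)$, the rate of a linear bandit. The first, \texttt{B-MNL-OS}, handles stochastic contexts with $O(\log\log T)$ batches fixed in advance. The second, \texttt{RS-MNL-OS}, handles an adaptive adversary with $\tilde O(d)$ policy switches. Both bounds scale with the standard deviation of the reward. Up to logarithms, $K$ and the non-linearity parameter $\kappa$ appear only in an additive term. A lower bound shows that the leading term is optimal up to logarithmic factors, even among fully adaptive algorithms. The main tool is a potential lemma that counts clusters of outcomes with nearby parameters instead of individual outcomes.
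\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly receives a set of arms, plays one, and sees feedback for that arm only. Often the feedback is categorical: a user may ignore a recommendation, save it, or buy the item. The multinomial logistic (MNL) bandit of \citet{amani} models this with one unknown vector in $\R^d$ for each of $K$ outcomes, together with a null outcome. The model thus has $Kd$ parameters, although the learner only wants to maximize a scalar reward over $d$-dimensional arms.

In many deployments the policy can be changed only a few times. In the \emph{batched} paradigm the update rounds are fixed beforehand, and in the \emph{rarely-switching} paradigm they are chosen online. \citet{mgs} gave the first MNL algorithms in both paradigms and asked whether their dependence on $K$ can be improved. We show that, up to logarithms, it can be removed from the leading term. As far as we know, this was not known even for algorithms that update in every round.

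\subsection{Contributions}
Below, $S$ and $R$ bound the norms of the parameter and the reward vector, $r\le R$ is the largest reward, and $\sigma\le r/2$ bounds the standard deviation of the reward. The \emph{effective number of outcomes} $k$ (Definition~\ref{def:k}) is at most $1+\min\{K,S^2\}$. It is also at most $1+\log^2T$ whenever our bounds are non-trivial. The algorithms do not need to know it.
\begin{itemize}
\item \texttt{B-MNL-OS} uses $O(\log\log T)$ batches and has expected regret
\[
O\big(\sigma d\sqrt{kT}\,\log T\log\log T\big)+r\kappa K^2d^2\,T^{o(1)}
\]
(Theorem~\ref{thm:batch}). The leading term is $\tilde O(\sigma d\sqrt T)$, compared with $\tilde O(RS^{5/4}K^{5/2}d\sqrt T)$ in \citet{mgs}. With at most $N$ arms per round it improves to $\tilde O(\sigma\sqrt{dT\log N})$, at the price of a factor $d$ in the additive term.
\item \texttt{RS-MNL-OS} has regret $\tilde O(\sigma d\sqrt T+r\kappa K^2d^2)$ against an adaptive adversary and makes $O(kd\log T)$ switches (Theorem~\ref{thm:rs}). The earlier guarantee has leading term $\tilde O(RS^{5/4}K^{3/2}d\sqrt T)$ and $O(Kd\log T)$ switches.
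\item If $d$ and $S$ exceed a constant multiple of $\log K$, every algorithm has worst-case regret $\Omega\big(Rd\sqrt{\min\{K,S^2/\log^2K\}\,T}\big)$ (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related works}
For fully adaptive MNL bandits, \citet{amani} obtained leading terms of order $Kd\sqrt{\kappa T}$ and $K^{3/2}d\sqrt T$. \citet{zs} reached $Kd\sqrt T$ with an efficient algorithm, whose cost \citet{he} reduced by sketching. \citet{lee} obtained $d\sqrt{KT}$. For a fixed finite arm set, \citet{boudart} obtained $\sigma_*d\sqrt{KT}$, where $\sigma_*^2$ is the reward variance at the best arm. Their additive term is $\tilde O(\kappa K^2d^2)$ times a gap-dependent factor. They also state a lower bound of order $\sigma_*d\sqrt{KT}$, which we discuss in Remark~\ref{rem:lower}.

Rare switching goes back to \citet{abbasi}, and doubly exponential batch grids appear in \citet{gao}. Batched linear contextual bandits were studied by \citet{ruan} and \citet{zjz}, and generalized linear models by \citet{sawarni}. \citet{yu} allow the policy to react to earlier contexts of the current batch. We keep the stricter model, in which one randomized policy is used for the whole batch.

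We borrow several ideas. Nested eliminations and split batches are used as in \citet{ruan,sawarni,mgs}, and our warm-up test follows \citet{sawarni}. Our exploration policy is a matrix version of the clipped mixed-argmax policy of \citet{zjz}; see also \citet{zanette}. Confidence bounds for one direction under a fixed design were developed by \citet{li} and \citet{jun}. The one-step estimator is classical \citep{vdv}, and \citet{bae} used it for binary logistic bandits. The main new ingredients are the potential lemma for clustered outcomes (Lemma~\ref{lem:potential}) and a reweighted one-step estimator whose confidence radius stays small under adaptive sampling (Lemma~\ref{lem:adaptive}).

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations:} We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if this holds in both directions. We put $L=\log T$, and $\tilde O$ hides powers of $L$. Unmarked norms are Euclidean or spectral, and $\|\bm v\|_{\W}^2=\bm v^\top\W\bm v$. For $\bm a=(\bm a_1,\dots,\bm a_K)\in\R^{Kd}$, let $\bm a[\x]=(\bm a_i^\top\x)_{i\in[K]}$. For $\Q\succeq0$ and $\W\succ0$, the \emph{leverage} of $\Q$ is
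\[
\phi(\Q,\W)=\|\W^{-1/2}\Q\W^{-1/2}\|=\min\{a\ge0:\Q\preceq a\W\}.
\]

\textbf{Multinomial Logistic Bandits:} In round $t\in[T]$ the learner receives a compact set $\X_t\subseteq\mathcal A$, where $\mathcal A$ is a subset of the unit ball of $\R^d$. It plays $\x_t\in\X_t$ and observes $y_t\in\{0,\dots,K\}$, which equals $i$ with probability $z_i(\x_t,\ts)$. Here
\[
z_i(\x,\bt)=\frac{\exp(\bt_i^\top\x)}{\sum_{j=0}^K\exp(\bt_j^\top\x)},\qquad \bt_0=\bm0 .
\]
The unknown $\ts\in\R^{Kd}$ satisfies $\|\ts\|\le S$ for a known $S$. The reward is $\rho_{y_t}$, where $\rho_0=0$ and $\br\in\R_+^K$ is known, with $r=\|\br\|_\infty\le\|\br\|\le R$. Let $\z=(z_1,\dots,z_K)^\top$, $\bm m_t=(\ind\{y_t=i\})_{i\in[K]}$ and $\A(\x,\bt)=\diag(\z)-\z\z^\top$. The mean reward, its variance, its gradient in $\bt$, and the Fisher information are the following functions of $(\x,\bt)$:
\[
\mu=\br^\top\z,\qquad \sigma^2=\br^\top\A\br,\qquad \g=\A\br\otimes\x,\qquad \F=\A\otimes\x\x^\top .
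\]
We omit the argument $\bt$ when it equals $\ts$. The gap of an arm is $\Delta(\x,\X)=\max_{\x'\in\X}\mu(\x')-\mu(\x)$, and the regret is $R(T)=\sum_t\Delta(\x_t,\X_t)$. We consider two settings.
\begin{enumerate}
\item \emph{Stochastic contexts.} The sets $\X_t$ are i.i.d.\ from an unknown law and have at most $N\in[2,\infty]$ arms. For $\nu\ge0$ let
\[
v_\nu(\X)=\max_{\x\in\X}\{\sigma^2(\x)-\nu\Delta(\x,\X)\},\qquad \sigma_\nu^2=\E\,v_\nu(\X).
\]
Then $\sigma_\nu\le\sigma_0\le r/2$. A larger $\nu$ discounts the variance of suboptimal arms.
\item \emph{Adversarial contexts.} Each $\X_t$ may depend on $\ts$ and on the entire past.
\end{enumerate}

\textbf{The Non-Linearity Parameter $\kappa$:} As in earlier work, the learner knows a number $\kappa$ such that $\A(\x,\bt)\succeq\I/\kappa$ for all $\x\in\mathcal A$ and $\|\bt\|\le S$. We rescale the features so that $\sup_{\x\in\mathcal A}\|\x\|=1$, and we assume $S\ge1$. (Raising $S$ to $1$ costs a constant factor in $\kappa$, by Lemma~\ref{lem:compare}.) Taking $\bt_1=-S\x/\|\x\|$ and all other blocks zero gives $A_{11}\le e^{-S\|\x\|}$, so $\kappa\ge e^S$.

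For the upper bounds we assume $T\ge\max\{16,\kappa Kd\}$. Otherwise any fixed policy has regret at most $rT$, which is within the additive terms of our theorems. In particular $S\le L$, and $\log(\kappa KdS)\lesssim L$.

\begin{definition}[Effective number of outcomes]\label{def:k}
Let $k$ be the least number of Euclidean balls of radius one that cover $\{\bm0,\ts_1,\dots,\ts_K\}\subset\R^d$.
\end{definition}
At most $S^2$ blocks of $\ts$ have norm above one. Therefore
\begin{equation}\label{eq:k}
k\le1+\bar k,\qquad\text{where}\quad\bar k=\min\{K,\lfloor S^2\rfloor\}\le L^2 .
\end{equation}

\textbf{Certified Arms:} Let $\delta=T^{-4}$ and $\beta=Kd\log(1+2ST)+\log(e/\delta)$. The usual confidence radius for all $Kd$ parameters is of order $\sqrt\beta$. Each algorithm chooses its own radius $\sqrt\ell$, with $1\le\ell\le\beta$, and sets
\begin{equation}\label{eq:constants}
\eta=\frac14\sqrt{\frac\ell\beta},\qquad \tau=\frac{\eta^2}{9\kappa\beta},\qquad \alpha=\frac{\ell}{\kappa\beta},\qquad \lambda=\frac{\alpha}{S^2}.
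\end{equation}
For a set $\cI$ of rounds, let $\V(\cI)=S^{-2}\I+\sum_{s\in\cI}\x_s\x_s^\top$. Let $\MLE(\cI)$ maximize $\sum_{s\in\cI}\log z_{y_s}(\x_s,\bt)$ over $\|\bt\|\le S$, with $\MLE(\emptyset)=\bm0$.

A matrix $\V$ \emph{certifies} an arm $\x$ if $\|\x\|^2_{\V^{-1}}\le\tau$, and it certifies a set if it certifies every arm in the set. A parameter $\bt$ is \emph{accurate at} $\x$ if $\|(\bt-\ts)[\x]\|_\infty\le\eta$. With high probability, $\MLE(\cI)$ is accurate at all arms certified by $\V(\cI)$ (Lemma~\ref{lem:mle}).

\textbf{One-Step Confidence Intervals:} Both algorithms maintain a growing set $\cI_0$ of rounds and a \emph{reference estimate} $\check\bt=\MLE(\cI_0)$. When they play a certified arm $\x_s$, they store $\check\A_s=\A(\x_s,\check\bt)$, computed with the reference estimate in force in round $s$.

\begin{definition}[One-step interval]\label{def:interval}
Let $\Psi$ be a set of such rounds, let $\cI\supseteq\cI_0\cup\Psi$, and let $\hat\bt=\MLE(\cI)$. Given \emph{working matrices} $\B_s\succ0$ for $s\in\Psi$, the interval built from $(\cI_0,\Psi,\cI)$ is $\hat\mu(\x)\pm w(\x)$, where
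\begin{align*}
\check\bH&=\alpha\,\I_K\otimes\V(\cI_0)+\sum_{s\in\Psi}\B_s\otimes\x_s\x_s^\top,\\
\hat\mu(\x)&=\mu(\x,\hat\bt)+\g(\x,\check\bt)^\top\check\bH^{-1}\sum_{s\in\Psi}\Big[\B_s\check\A_s^{-1}\big(\bm m_s-\z(\x_s,\hat\bt)\big)\Big]\otimes\x_s,\\
w(\x)&=c_0\,\sigma(\x,\check\bt)\sqrt{\ell\,\phi\big(\F(\x,\check\bt),\check\bH\big)} .
\end{align*}
Here $c_0$ is a sufficiently large absolute constant. The interval is \emph{valid at} $\x$ if it contains $\mu(\x)$.
\end{definition}
When $\B_s=\check\A_s$, the correction to $\mu(\x,\hat\bt)$ is a linearized Newton step. All ties and arbitrary choices below are resolved by fixed measurable rules.

\section{Batched One-Step Algorithm: \texttt{B-MNL-OS}}\label{sec:batch}

\begin{algorithm}[ht]
\caption{\texttt{B-MNL-OS}}\label{alg:batch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\br,S,\kappa,T,N$, and an integer $\Gamma\ge2$
\STATE Set $\bar N=\min\{N,(1+2ST)^d\}$, $\ell=\log(2\bar N/\delta)$, $\cI^{(0)}=\emptyset$, $\V_0=S^{-2}\I$, $\hat\bt^{(0)}=\bm0$; let $\pi_1$ be any policy
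\FOR{batches $m=1,\dots,M$}
\STATE In each round $t\in C_m\cup D_m$, observe and thin $\X_t$, and play $\x_t\sim\pi_m(\X_t)$; stop after round $T$
\STATE Set $\cI^{(m)}=\cI^{(m-1)}\cup C_m$, $\V_m=\V(\cI^{(m)})$, $\hat\bt^{(m)}=\MLE(\cI^{(m)})$
\STATE Set $\Psi_m=\{s\in C_m:\V_{m-1}\text{ certifies }\X_s\}$
\STATE Build $\hat\mu_m\pm w_m$ from $(\cI^{(m-1)},\Psi_m,\cI^{(m)})$ with $\B_s=\check\A_s=\A(\x_s,\hat\bt^{(m-1)})$
\STATE Compute $\pi_{m+1}$ from $(\X_t)_{t\in D_m}$ as in Section~\ref{sec:policy}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We describe Algorithm~\ref{alg:batch} step by step, and then give its guarantee and a proof sketch. Batch $m$ consists of $n_m$ rounds $C_m$ followed by $n_m$ rounds $D_m$, where
\begin{equation}\label{eq:grid}
n_1=1,\qquad n_{m+1}=\big\lceil\min\{\Gamma n_m,\sqrt{Tn_m}\}\big\rceil .
\end{equation}
The last batch $M$ is cut off at the horizon. \emph{Thinning} in Step 4 replaces a set with more than $(1+2ST)^d$ arms by a maximal $1/(ST)$-separated subset. At most $\bar N$ arms remain. The algorithm works only with thinned sets, while gaps and $v_\nu$ always refer to the original sets.

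\subsection{Estimation and Successive Eliminations}
Steps 5--7 use only the first half of each batch. The policy is fixed within a batch, so the arms in $\Psi_m$ do not depend on the outcomes in $\Psi_m$. This is why the radius $\sqrt\ell$ suffices. The resulting intervals define the elimination rule
\[
\mathrm{UL}_m(\Y)=\Big\{\x\in\Y:\ \hat\mu_m(\x)+w_m(\x)\ge\max_{\x'\in\Y}\big(\hat\mu_m(\x')-w_m(\x')\big)\Big\}.
\]
The surviving arms are defined recursively, starting from $\mathcal S_0(\X)=\X$. If $\V_{m-1}$ certifies $\X$, then $\mathcal S_m(\X)=\mathrm{UL}_m(\mathcal S_{m-1}(\X))$. Otherwise $\mathcal S_m(\X)=\X$.

\subsection{Policy calculation}\label{sec:policy}

\begin{algorithm}[ht]
\caption{Design for matrix-valued information}\label{alg:design}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a map $\x\mapsto\Q(\x)\succeq0$ and finite, possibly empty, sets $\Y_1,\dots,\Y_n$
\STATE Set $\W_0=(\lambda/T)\I$ and $\zeta=\big(32Kd\log(17T^2/(\lambda\delta))\big)^{-1}$
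\FOR{$j=1,\dots,n$}
\STATE For any set $\Y$, let $\chi_j(\Y)$ maximize $\phi(\Q(\x),\W_{j-1})$ over $\x\in\Y$, and let $f_j(\Y)$ be the maximum
\STATE Let $\bm Y_j(\Y)=\min\{1,\zeta/f_j(\Y)\}\,\Q(\chi_j(\Y))$, with $f_j(\emptyset)=0$ and $\bm Y_j(\emptyset)=\bm0$
\STATE Set $\W_j=\W_{j-1}+\bm Y_j(\Y_j)$
\ENDFOR
\STATE \textbf{Return} the policy that draws $j$ uniformly from $[n]$ and plays $\chi_j(\Y)$
\end{algorithmic}
\end{algorithm}

Define the pair $(\mathcal U_m(\X),\mathcal R_m(\X))$ to be $(\emptyset,\mathcal S_m(\X))$ if $\V_m$ certifies $\X$, and $(\X,\emptyset)$ otherwise. Step 8 calls Algorithm~\ref{alg:design} twice.
\begin{enumerate}
\item The \emph{coverage design} uses $\Q(\x)=\x\x^\top$ and the sets $\mathcal U_m(\X_t)$, $t\in D_m$.
\item The \emph{information design} uses $\Q(\x)=\F(\x,\hat\bt^{(m)})$ and the sets $\mathcal R_m(\X_t)$, $t\in D_m$.
\end{enumerate}
If $\V_m$ certifies $\X$, the policy $\pi_{m+1}$ applies the information design to $\mathcal R_m(\X)$. Otherwise it applies the coverage design to $\X$.

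\begin{remark}
\citet{mgs} split $\F$ into $K$ rank-one pieces and mix $K+1$ designs, which costs powers of $K$. We keep the matrix whole and measure it in operator norm. A trace criterion would again count all $Kd$ dimensions.
\end{remark}

\begin{remark}
The parameter $\Gamma$ trades batches against the additive term in Theorem~\ref{thm:batch}. Take $N=\infty$ and $\nu=0$. With $\Gamma=\lceil T^{1/12}\rceil$ there are at most $14+\log_2\log_2T$ batches, and the additive term is $\tilde O(r\kappa K^2d^2T^{1/4})$. The corresponding term of \citet{mgs} is at least $RS^{5/2}\kappa K^2d^3T^{1/4}$. With $\Gamma=2$ there are $O(\log T)$ batches, and the additive term is $\tilde O(r\kappa K^2d^2)$.
\end{remark}

\begin{remark}
For a fixed finite arm set with smallest positive gap $\Delta_{\min}$, the choice $\nu=r^2/(4\Delta_{\min})$ makes $\sigma_\nu^2$ equal to $\sigma_*^2$, the largest variance of an optimal arm. The leading term of \citet{boudart} then improves from $\tilde O(\sigma_*d\sqrt{KT})$ to $\tilde O(\sigma_*d\sqrt T)$.
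\end{remark}

\begin{theorem}[Regret of \texttt{B-MNL-OS}]\label{thm:batch}
Algorithm~\ref{alg:batch} uses $M\le2+\log_\Gamma T+\log_2\log_2T$ batches. Under stochastic contexts, for every $\nu\ge0$,
\[
\E R(T)\lesssim M\Big(\sigma_\nu\sqrt{kd\ell LT}+\Gamma\nu kd\ell L+\Gamma^3\,\frac{r\kappa K^2d^3L^3}{\ell}\Big),
\]
where $\ell\asymp\min\{\log(NT),dL\}$. In particular, with inputs $N=\infty$ and $\Gamma=\lceil T^{1/\log\log T}\rceil$, it uses $O(\log\log T)$ batches and
\[
\E R(T)\le\tilde O\big(\sigma_0d\sqrt T\big)+r\kappa K^2d^2\,T^{o(1)} .
\]
\end{theorem}

\textbf{Proof Sketch:} At a certified arm, the error of $\hat\mu_m$ is a scalar sum of independent variables plus a remainder. The remainder is governed by $\eta\sqrt\beta\asymp\sqrt\ell$, so no second-order bonus is needed. It remains to bound the leverage of the surviving arms.

Moving each $\ts_i$ to the center of its covering ball changes $\F(\x)$ by a constant factor. After this move, outcomes in one cluster are interchangeable, and all contrasts within the cluster carry the same $d\times d$ information matrix. The operator norm does not count these repetitions. Leverages therefore sum to $O(kdL)$ instead of $O(KdL)$, and the design makes the expected largest leverage $O(kdL/n_m)$. The grid \eqref{eq:grid} completes the argument. The full proof is in Appendix~\ref{app:batch}.

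\section{Rarely Switching One-Step Algorithm: \texttt{RS-MNL-OS}}\label{sec:rs}

\begin{algorithm}[ht]
\caption{\texttt{RS-MNL-OS}}\label{alg:rs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\br,S,\kappa,T$
\STATE Set $\ell=\bar kd\log(1+2ST)+\log(2/\delta)$, $\Psi_0=\Psi_1=\emptyset$, $\V=S^{-2}\I$, $\W=\lambda\I$
\FOR{$t=1,\dots,T$}
\IF{$t=1$ or $\V\not\preceq2\bar\V$ or $\W\not\preceq2\bar\W$}
\STATE Set $\bar\V=\V$, $\bar\W=\W$, $\check\bt=\MLE(\Psi_0)$
\STATE Obtain $\bt^\circ$ from $\check\bt$ by setting every block of norm at most $1$ to zero
\STATE Build $\hat\mu\pm w$ from $(\Psi_0,\Psi_1,\Psi_0\cup\Psi_1)$ with $\B_s=\A(\x_s,\bt^\circ)$
\ENDIF
\IF{$\bar\V$ does not certify $\X_t$}
\STATE Play an uncertified arm $\x_t\in\X_t$; add $t$ to $\Psi_0$ and $\x_t\x_t^\top$ to $\V$
\ELSE
\STATE Play a maximizer $\x_t$ of $\hat\mu+w$ over $\X_t$; store $\check\A_t=\A(\x_t,\check\bt)$; add $t$ to $\Psi_1$ and $\F(\x_t,\check\bt)$ to $\W$
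\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rs} is designed for adversarial contexts. The arms played now depend on earlier noise, so the independence used in Section~\ref{sec:batch} is lost. We compensate by changing the working matrices.

\subsection{Switching Criterion and Policy Update}
The policy changes only in Steps 5--7. This happens when $\V$ or $\W$ has doubled in some direction, a variant of the determinant test of \citet{abbasi}. The working matrices come from the parameter $\bt^\circ$, which has at most $\bar k$ non-zero blocks. They approximate $\A(\x_s)$ only up to a constant factor. The factor $\B_s\check\A_s^{-1}$ in Definition~\ref{def:interval} cancels the bias that this would otherwise cause.

\subsection{Arm Selection}
If some arm is uncertified, Step 10 plays it in order to improve the reference estimate. Otherwise Step 12 plays optimistically. Both decisions use only quantities frozen at the last switch.

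\begin{remark}
The parameter $\bt^\circ$ is used only to weight the observations. The algorithm estimates all $K$ blocks, and we make no sparsity assumption on $\ts$.
\end{remark}

\begin{theorem}[Regret of \texttt{RS-MNL-OS}]\label{thm:rs}
Under adversarial contexts, with probability at least $1-1/T$, Algorithm~\ref{alg:rs} switches $O(kd\log T)$ times and
\[
R(T)\lesssim dL\sqrt{k\bar k\sum_{t=1}^T\sigma^2(\x_t)}+r\kappa K^2d^2L^2 .
\]
By \eqref{eq:k}, this is $\tilde O(\sigma d\sqrt T+r\kappa K^2d^2)$ with $\tilde O(d)$ switches, where $\sigma=\sup_{\x\in\mathcal A}\sigma(\x)$.
\end{theorem}

\textbf{Proof Sketch:} The noise in $\hat\mu(\x)$ is a martingale evaluated in the data-dependent direction $\check\bH^{-1}\g(\x,\check\bt)$. A union bound over all directions would cost $\sqrt{KdL}$. However, $\check\bH$ treats all zeroed outcomes alike. As a result, the direction lies close to one of $e^{O(\bar kdL)}$ fixed subspaces of dimension $O(\bar kd)$, whatever the adversary does. This gives the radius $\sqrt\ell$. The potential lemma then bounds both the sum of the widths and the number of switches. The full proof is in Appendix~\ref{app:rs}.

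\section{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $N\in[2,\infty]$, $d\ge36\log K$, $S\ge6\log(20K)$ and $T\ge Kd^2$. Put
\[
k_0=\min\Big\{K-1,\Big\lfloor\frac{S^2}{36\log^2(20K)}\Big\rfloor\Big\},\qquad d_1=\lfloor d/2\rfloor,\qquad n=\min\{d_1,\lfloor\log_2N\rfloor\}.
\]
For every algorithm, with no limit on its adaptivity, there is an instance with i.i.d.\ contexts, at most $N$ arms per round, $\|\ts\|\le S$, $\|\br\|=R$ and $k\le k_0+2$, on which
\[
\E R(T)\ge\frac R{48}\sqrt{k_0d_1nT}.
\]
\end{theorem}

For $N=\infty$ and large $T$, the bounds in Theorems~\ref{thm:batch} and~\ref{thm:lower} differ by a factor $O(\log K\log T\log\log T)$.

\textbf{Proof Sketch:} Only one outcome is rewarded. There are $k_0$ types of context, and in each type a different unrewarded outcome competes with it. The learner thus faces $k_0$ nearly independent logistic bandits, each for about $T/k_0$ rounds. The full proof is in Appendix~\ref{app:lower}.

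\begin{remark}\label{rem:lower}
The lower bound of order $\sigma_*d\sqrt{KT}$ in \citet{boudart} is stated without a bound on the norm of the hard parameter. Theorem~\ref{thm:batch} shows that it cannot hold for all $K$ and all large $T$ if $S$ is held fixed. Indeed, comparison with $\bt=\bm0$ (Lemma~\ref{lem:compare}) then gives $\kappa=O(K^2)$ and $\sigma_0=O(\sigma_*)$, and we always have $\sigma_*^2\ge r^2/\kappa$. Our regret is therefore $\tilde O(\sigma_*d\sqrt T)$ once $T$ exceeds a fixed polynomial in $K$ and $d$.
\end{remark}

\section{Conclusions and Future Work}
Up to logarithmic factors, the leading term of the regret in MNL bandits is that of a $d$-dimensional linear bandit. It can be attained with $O(\log\log T)$ batches under stochastic contexts and with $\tilde O(d)$ switches under adversarial contexts. Our additive terms still contain $\kappa K^2d^2$, so the leading term dominates only at long horizons. Their optimal size remains open, as do the exact logarithmic factors. For finite arm sets, both algorithms need only convex likelihood maximization and linear algebra. We have not optimized their constants or tested them empirically.

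\newpage
\appendix

\section{Batched One-Step Algorithm: \texttt{B-MNL-OS}}\label{app:batch}

\subsection{Notations}\label{app:notation}
The following notation is used in all appendices. For an interval as in Definition~\ref{def:interval}, let
\begin{enumerate}
\item $\A_s=\A(\x_s)$ and $\bm\epsilon_s=\bm m_s-\z(\x_s)$. Conditionally on the past and $\x_s$, the noise $\bm\epsilon_s$ has mean zero and covariance $\A_s$. Also $\|\bm\epsilon_s\|_1\le2$.
\item $\bm\Lambda=\alpha\I_K\otimes\V(\cI_0)\succeq\lambda\I$ and $\bH=\bm\Lambda+\sum_{s\in\Psi}\F(\x_s)$.
\item $\bxi=\sum_{s\in\Psi}(\B_s\check\A_s^{-1}\bm\epsilon_s)\otimes\x_s$.
\item $\h_{\x}=\check\bH^{-1}\g(\x,\check\bt)$ and $b(\x)=\sigma(\x)\sqrt{\phi(\F(\x),\bH)}$.
\end{enumerate}
If $\V(\cI_0)$ certifies $\x$, then Cauchy--Schwarz in each block gives, for every $\h\in\R^{Kd}$,
\begin{equation}\label{eq:range}
\|\h[\x]\|\le\sqrt{\tau/\alpha}\,\|\h\|_{\bm\Lambda}\le\frac{\|\h\|_{\bH}}{12\sqrt\beta}.
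\end{equation}
This applies to every $\x_s$ with $s\in\Psi$, because $\cI_0$ only grows.

Let $P_0=d\log_2(1+T^2/\lambda)$ and $P=450kP_0$. Since $\beta\asymp KdL$ and $\log(1/\lambda)\lesssim L$,
\begin{equation}\label{eq:sizes}
P_0\lesssim dL,\qquad P\lesssim kdL,\qquad \frac{P_0}{\tau}\lesssim\frac{\kappa K^2d^3L^3}{\ell},\qquad \frac P\zeta\lesssim K^2d^2L^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
\emph{Number of batches.} The sequence $n_m$ is non-decreasing and at most $T$. The minimum in \eqref{eq:grid} equals $\Gamma n_m$ in at most $\log_\Gamma T$ steps. Every other step at least halves $\log_2(T/n_m)$, and after $\lceil\log_2\log_2T\rceil$ such steps $2n_m\ge T$. This gives the bound on $M$.

\emph{The good event.} Let $\mathcal E$ be the event of Lemma~\ref{lem:fixed}, so that $\P(\mathcal E^c)\le1/T$. The first three batches cost at most $6\Gamma^2r$. Fix a round $t$ in batch $m+1$, where $m\ge3$.

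\emph{Certification.} Condition on the history up to the end of $C_{m-2}$, which determines the map $\mathcal U_{m-2}$. Apply Lemma~\ref{lem:design} to the coverage design that is learned on $D_{m-2}$ and run on $C_{m-1}$, with test set $\mathcal U_{m-2}(\X_t)$. By Lemma~\ref{lem:potential}(a) we may take $P'=P_0$. The matrix $\lambda\I+\bG$ of Lemma~\ref{lem:design} is at most $\V_{m-1}$. If $\V_{m-1}$ does not certify $\X_t$, then neither does $\V_{m-2}$. In that case the test set is $\X_t$, and its largest leverage exceeds $\tau$. Markov's inequality gives
\begin{equation}\label{eq:uncertified}
\P(\V_{m-1}\text{ does not certify }\X_t)\le\delta+\frac{P_0}{\zeta n_{m-2}}+\frac{8P_0}{\tau n_{m-1}} .
\end{equation}

\emph{Leverage.} Let $\bG=\sum_{s\in\Psi_m}\F(\x_s,\hat\bt^{(m-1)})$ and
\[
f=\max_{\x\in\mathcal R_{m-1}(\X_t)}\phi\big(\F(\x,\hat\bt^{(m-1)}),\lambda\I+\bG\big),
\]
with $f=0$ if the set is empty. Condition on the history up to the end of $C_{m-1}$. This history determines whether $\hat\bt^{(m-1)}$ is accurate at all arms certified by $\V_{m-1}$, which is the case on $\mathcal E$. For such a history, Lemmas~\ref{lem:compare} and~\ref{lem:potential}(b) allow $P'=P$ in Lemma~\ref{lem:design}, applied to the information design learned on $D_{m-1}$ and run on $C_m$. Hence there is an event $\mathcal B$ with
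\begin{equation}\label{eq:leverage}
\P(\mathcal B)\le\delta+\frac{P}{\zeta n_{m-1}},\qquad \E\big[f\,\ind\{\mathcal E\setminus\mathcal B\}\big]\le\frac{8P}{n_m}.
\end{equation}

\emph{Regret in round $t$.} Suppose that $\mathcal E\setminus\mathcal B$ occurs and $\V_{m-1}$ certifies $\X_t$. Then $\x_t\in\mathcal S_m(\X_t)\subseteq\mathcal R_{m-1}(\X_t)$. The $m$th interval has $\check\bH=\bm\Lambda+\bG\succeq\lambda\I+\bG$. With Lemma~\ref{lem:compare}, this gives $w_m(\x)\lesssim\sigma(\x)\sqrt{\ell f}$ on $\mathcal S_m(\X_t)$. By Lemma~\ref{lem:elim},
\[
\Delta(\x_t,\X_t)\lesssim r/T+\sqrt{v_\nu(\X_t)\,\ell f}+\nu\ell f .
\]
In all other cases the gap is at most $r$. Cauchy--Schwarz, \eqref{eq:uncertified} and \eqref{eq:leverage} now yield
\[
\E\,\Delta(\x_t,\X_t)\lesssim\sigma_\nu\sqrt{\frac{\ell P}{n_m}}+\frac{\nu\ell P}{n_m}+\frac r{n_{m-2}}\Big(\frac{P_0}\tau+\frac P\zeta\Big).
\]

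\emph{Summation.} Batch $m+1$ has at most $2n_{m+1}$ rounds, and
\[
n_{m+1}\le\min\{2\sqrt{Tn_m},\ \Gamma n_m,\ \Gamma^3n_{m-2}\}.
\]
Summing over the batches and using \eqref{eq:sizes} and $\ell\lesssim dL$ proves the general bound. For the last claim, take $\nu=0$ and use $\ell\asymp dL$ and \eqref{eq:k}.
\end{proof}

\subsection{Supporting Lemmas for Theorem~\ref{thm:batch}}

\begin{lemma}\label{lem:fixed}
With probability at least $1-1/T$, both of the following hold. Every $\hat\bt^{(m)}$ satisfies the conclusions of Lemma~\ref{lem:mle}. For all $m$ and $t$, the interval $\hat\mu_m\pm w_m$ is valid at every arm of the thinned set $\X_t$ that is certified by $\V_{m-1}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mle} to $\bigcup_mC_m$. Next fix $m$. Condition on all $T$ arm sets, on the history before batch $m$, and on the learner's randomization in batch $m$. This fixes $\Psi_m$, its arms, $\bH$ and every $\h_{\x}$. The outcomes in $\Psi_m$ remain independent, with the laws given by the model.

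Since $\B_s=\check\A_s$, we have $\h_{\x}^\top\bxi=\sum_{s\in\Psi_m}\h_{\x}[\x_s]^\top\bm\epsilon_s$. The variance of this sum is at most $\|\h_{\x}\|_{\bH}^2$. By \eqref{eq:range}, each term is at most $\|\h_{\x}\|_{\bH}/\sqrt\ell$ in absolute value. Bernstein's inequality gives
\[
|\h_{\x}^\top\bxi|\le\big(\sqrt{2\ell}+\tfrac23\sqrt\ell\big)\|\h_{\x}\|_{\bH}
\]
except with probability $2e^{-\ell}=\delta/\bar N$. Take a union bound over at most $\bar NT$ arms and $M\le T$ batches. The total failure probability is at most $(1+T^2)\delta\le1/T$. By Lemma~\ref{lem:bias}, $|\hat\mu_m(\x)-\mu(\x)|\lesssim\sqrt\ell\,b(\x)\asymp w_m(\x)/c_0$. The interval is therefore valid when $c_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:elim}
On the event of Lemma~\ref{lem:fixed}, suppose that $\V_{m-1}$ certifies $\X_t$ and that $w_m(\x)\le a\,\sigma(\x)$ on $\mathcal S_m(\X_t)$. Then every arm in $\mathcal S_m(\X_t)$ has gap at most $2r/T+8a\sqrt{v_\nu(\X_t)}+16a^2\nu$.
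\end{lemma}
\begin{proof}
We have $\|\nabla_{\x}\mu(\x)\|\le S\|\A(\x)\br\|\le S\sigma(\x)\le Sr$, because $\A\preceq\I$. So the best arm $\x^\dagger$ of the thinned set has gap at most $r/T$. It survives every elimination, since all intervals applied to $\X_t$ are valid. Any survivor $\x$ satisfies
\[
\mu(\x)+2w_m(\x)\ge\mu(\x^\dagger)-2w_m(\x^\dagger).
\]
Let $\bar\Delta$ be the largest gap of a survivor. Every survivor has $\sigma^2(\x)\le v_\nu(\X_t)+\nu\bar\Delta$. Hence
\[
\bar\Delta\le r/T+4a\sqrt{v_\nu(\X_t)}+4a\sqrt{\nu\bar\Delta},
\]
and the last term is at most $\bar\Delta/2+8a^2\nu$.
\end{proof}

\subsection{Supporting Results on Designs}

The next lemma adapts the design of \citet{zjz} to matrices. A net argument suffices here, because its cost falls into the additive term of the regret.

\begin{lemma}\label{lem:design}
Let $\Q$ be a fixed map into positive semi-definite matrices of dimension at most $Kd$ and norm at most one. Let $\Y_1,\dots,\Y_n$, $\Y'_1,\dots,\Y'_{n'}$ and $\Y$ be i.i.d.\ finite sets, where $n\le n'\le T$. Run Algorithm~\ref{alg:design} on $\Y_1,\dots,\Y_n$, and suppose that almost surely
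\[
\sum_{j=1}^n\min\{1,\phi(\bm Y_j(\Y_j),\W_{j-1})\}\le P' .
\]
Apply the returned policy independently to each non-empty $\Y'_s$, and let $\bG$ be the sum of $\Q$ over the chosen arms. Put $f=\max_{\x\in\Y}\phi(\Q(\x),\lambda\I+\bG)$, with $f=0$ if $\Y=\emptyset$. Then there is an event $\mathcal B$ such that
\[
\P(\mathcal B)\le\delta+\frac{P'}{\zeta n},\qquad \E[f\,\ind\{\mathcal B^c\}]\le\frac{8P'}{n'} .
\]
\end{lemma}
\begin{proof}
Let $f_*=\max_{\x\in\Y}\phi(\Q(\x),\W_n)$, so that $f_*\le f_j(\Y)$ for every $j$. By construction, $\phi(\bm Y_j(\Y_j),\W_{j-1})=\min\{\zeta,f_j(\Y_j)\}$. Both $\Y$ and $\Y_j$ are independent of $\W_{j-1}$, so
\begin{equation}\label{eq:online}
\E\min\{\zeta,f_*\}\le\frac1n\sum_{j=1}^n\E\min\{\zeta,f_j(\Y_j)\}\le\frac{P'}n .
\end{equation}
Put $q=n'/n$. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:dominate}
\lambda\I+\bG\succeq q\W_n/8 .
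\end{equation}
Let $\mathcal B$ be the event that \eqref{eq:dominate} fails or $f_*>\zeta$. Outside $\mathcal B$ we have $f\le(8/q)\min\{\zeta,f_*\}$. The lemma thus follows from the claim, \eqref{eq:online} and Markov's inequality.

To prove the claim, put $\lambda'=\lambda/T$ and $u=1/(16\zeta)$. Fix a unit vector $\bm v$. Let $a_j=\bm v^\top\W_j\bm v$ and
\[
\bar a=\sum_{j=1}^n\E\big[\bm v^\top\bm Y_j(\Y_j)\bm v\mid\Y_1,\dots,\Y_{j-1}\big].
\]
For fixed $B>0$, the variables $(a_j-a_{j-1})\ind\{a_{j-1}\le B\}$ lie in $[0,\zeta B]$. Since $e^y\le1+2y$ on $[0,1]$, the exponential supermartingale bound shows that their sum is at most $2\bar a+\zeta Bu=2\bar a+B/16$, except with probability $e^{-u}$. Use this for $B=2^i\lambda'$, $0\le i\le\lceil\log_2(2T/\lambda')\rceil$. One of these values lies in $[a_n,2a_n)$. It gives $a_n-\lambda'\le2\bar a+a_n/8$, that is,
\[
\bar a\ge\tfrac7{16}a_n-\tfrac12\lambda' .
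\]

Now condition on $\Y_1,\dots,\Y_n$, and let $j_s$ be the uniform index drawn for $\Y'_s$. The variables $\bm v^\top\bm Y_{j_s}(\Y'_s)\bm v$ are i.i.d., lie in $[0,\zeta a_n]$, and have mean $\bar a/n$. Their sum is at most $\bm v^\top\bG\bm v$. Since $e^{-y}\le1-y/2$ on $[0,1]$, except with probability $e^{-u}$ we have $\bm v^\top\bG\bm v\ge q\bar a/2-a_n/16$. As $q\ge1$, the two bounds together give
\[
\bm v^\top\bG\bm v\ge q\big(a_n/8-\lambda'/4\big).
\]

Take a union bound over a $\lambda'/(8T)$-net of the unit sphere. There are at most $(17T/\lambda')^{Kd+1}$ events in total, so the failure probability is at most $\delta$. The matrix $\bG/q+\lambda'\I-\W_n/8$ has norm at most $2T$, and its quadratic form is at least $3\lambda'/4$ on the net. Moving from a net point to a nearby unit vector changes the form by at most $\lambda'/2$. The matrix is therefore positive semi-definite. Since $q\lambda'\le\lambda$, this proves \eqref{eq:dominate}.
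\end{proof}

\section{Rarely Switching One-Step Algorithm: \texttt{RS-MNL-OS}}\label{app:rs}

\subsection{Notations}
We use the notation of Appendix~\ref{app:notation}. The sets $\cI_0$ and $\Psi$ are now the values of $\Psi_0$ and $\Psi_1$ at the most recent switch, so $\V(\cI_0)=\bar\V$. In this appendix $\ell\asymp\bar kdL$.

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Work on the event of Lemma~\ref{lem:adaptive}. Whenever an arm is chosen, $\V\preceq2\bar\V$ and $\W\preceq2\bar\W$. By Lemma~\ref{lem:compare}, each matrix added to $\W$ lies between $\F(\x_t)/2$ and $2\F(\x_t)$.

\emph{Switches.} Group the increments of $\V$ and of $\W$ between consecutive switches. At each switch after round one, either $\phi(\V-\bar\V,\bar\V)>1$ or $\phi(\W-\bar\W,\bar\W)>1$. Lemma~\ref{lem:potential}, applied to the grouped increments, bounds the number of these switches by $P_0+P\lesssim kdL$.

\emph{Rounds in $\Psi_0$.} Each has $\|\x_t\|^2_{\V^{-1}}>\tau/2$ before the update. By Lemma~\ref{lem:potential}(a), there are at most $2P_0/\tau$ of them.

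\emph{Rounds in $\Psi_1$.} Let $f_t=\phi(\F(\x_t,\check\bt),\W)$, evaluated before the update. Lemma~\ref{lem:potential}(b) gives $\sum_{t\in\Psi_1}\min\{1,f_t\}\le P$. In particular, at most $P$ rounds have $f_t>1$. By \eqref{eq:working},
\[
\check\bH\succeq\bH/13\succeq\bar\W/26\succeq\W/52 .
\]
Validity and optimism then give $\Delta(\x_t,\X_t)\le2w(\x_t)\lesssim\sigma(\x_t)\sqrt{\ell f_t}$.

Apply Cauchy--Schwarz to the rounds of $\Psi_1$ with $f_t\le1$, and bound all other gaps by $r$. This gives
\[
R(T)\lesssim\sqrt{\ell P\sum_{t=1}^T\sigma^2(\x_t)}+r\Big(P+\frac{P_0}\tau\Big).
\]
The theorem follows from \eqref{eq:sizes}.
\end{proof}

\subsection{Supporting Lemma for Theorem~\ref{thm:rs}}

\begin{lemma}\label{lem:adaptive}
With probability at least $1-1/T$, every maximum likelihood estimate in Algorithm~\ref{alg:rs} satisfies the conclusions of Lemma~\ref{lem:mle}, and every interval is valid at all arms certified by the corresponding $\bar\V$.
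\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mle} to $\Psi_0$ and to the set of all rounds. This fails with probability at most $2\delta$.

\emph{Step 1: a fixed family of subspaces.} Let $\mathcal N$ be an $\eta/S$-net of the unit ball of $\R^d$, of size at most $(1+2S/\eta)^d$. For $J\subseteq[K]$ with $|J|=\bar k$ and $\x'\in\mathcal N$, let $E(J,\x')\subseteq\R^K$ be the span of the coordinate vectors indexed by $J$, the all-ones vector, and $\A(\x')\br$. Define
\[
\mathcal L(J,\x')=\big\{(\bt,\h):\ \bt_i=\bm0\text{ for }i\notin J,\quad\h\in E(J,\x')\otimes\R^d\big\}.
\]
These subspaces of $\R^{2Kd}$ are deterministic. There are $e^{O(\bar kdL)}$ of them, and each has dimension at most $(2\bar k+2)d$. Let $\mathcal P_\beta$ be the set of all pairs with $\|\bt\|\le S$ and $\|\h\|\le\lambda^{-1/2}$. Let $\mathcal P_\ell$ be its intersection with the union of the subspaces.

\emph{Step 2: a uniform martingale bound.} For $s\in\Psi_1$ define
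\[
\bm u_s(\bt,\h)=\check\A_s^{-1}\A(\x_s,\bt)\,\h[\x_s].
\]
For a fixed pair, this vector is determined before $y_s$ is drawn. We have $\|\check\A_s^{-1}\|\le\kappa$, and $\A(\x_s,\cdot)$ is bounded and Lipschitz with absolute constants. So $\bm u_s$ is $T^{O(1)}$-Lipschitz on $\mathcal P_\beta$. For each $q\in\{\ell,\beta\}$, the set $\mathcal P_q$ therefore has a deterministic net of size $e^{O(q)}$ that approximates all the $\bm u_s$ to within $1/(T\sqrt\beta)$.

Put $a=\sqrt q/16$. Since $e^y\le1+y+y^2$ for $y\le1$, for each net point the process
\[
\exp\Big(\sum_{s\in\Psi_1,\,s\le t}\big(a\,\bm u_s^\top\bm\epsilon_s-a^2\|\bm u_s\|_{\A_s}^2\big)\,\ind\{2a\|\bm u_s\|_\infty\le1\}\Big)
\]
is a supermartingale. Apply Ville's inequality and a union bound, and note that $\log(1/\delta)\le\ell$. With probability at least $1-\delta$, the exponent is $O(q)$ for both values of $q$, all net points and all $t$. From now on we work on this event and the two events of Lemma~\ref{lem:mle}. The total failure probability is at most $3\delta\le1/T$.

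\emph{Step 3: application at a switch.} Consider the parameter $\bt^\circ$ of some switch and a vector $\h$ with $\|\h\|_{\bH}\le1$. Then $(\bt^\circ,\h)\in\mathcal P_\beta$. Writing $\bm u_s=\bm u_s(\bt^\circ,\h)$, we have $\h^\top\bxi=\sum_{s\in\Psi}\bm u_s^\top\bm\epsilon_s$. By \eqref{eq:working}, $\|\bm u_s\|_{\A_s}\le26\|\h[\x_s]\|_{\A_s}$, so $\sum_{s\in\Psi}\|\bm u_s\|_{\A_s}^2\le26^2$.

We also need a bound on $\|\bm u_s\|_\infty$. Let $\check p$ and $p^\circ$ be the outcome distributions that define $\check\A_s$ and $\B_s$. Their logits differ by at most $1+2\eta\le3/2$, so $p_i^\circ\le e^3\check p_i$. Put $\bm u=\bm u_s$, $\bm v=\h[\x_s]$ and $u_0=v_0=0$. The identity $\check\A_s\bm u=\B_s\bm v$ reads
\[
\check p_i\,(u_i-\E_{\check p}u)=p_i^\circ\,(v_i-\E_{p^\circ}v),\qquad i\in[K].
\]
It also holds for $i=0$, because both sides sum to zero over $i=0,\dots,K$. Thus $|u_i-\E_{\check p}u|\le2e^3\|\bm v\|_\infty$ for all $i$, including $i=0$. By \eqref{eq:range},
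\[
\|\bm u_s\|_\infty\le4e^3\|\bm v\|_\infty\le7/\sqrt\beta .
\]

Suppose that $(\bt^\circ,\h)\in\mathcal P_q$. At the approximating net point, $\|\bm u_s\|_\infty\le8/\sqrt\beta$ for all $s\in\Psi$, so all the indicators in Step 2 equal one. The variance sum at that point is at most $27^2$. Passing to the net point changes $\sum_s\bm u_s^\top\bm\epsilon_s$ by at most $2$. Hence
\[
\h^\top\bxi\le2+27^2a+O(q)/a\lesssim\sqrt q .
\]
By scaling and symmetry,
\begin{equation}\label{eq:noise}
|\h^\top\bxi|\lesssim
\begin{cases}
\sqrt\beta\,\|\h\|_{\bH}&\text{for every }\h,\\
\sqrt\ell\,\|\h\|_{\bH}&\text{if }(\bt^\circ,\h)\in\mathcal L(J,\x')\text{ for some }J,\x'.
\end{cases}
\end{equation}

\emph{Step 4: the direction $\h_{\x}$ is close to the family.} Let $\x$ be certified. Choose $J$ containing the indices of the non-zero blocks of $\bt^\circ$, and choose $\x'\in\mathcal N$ within $\eta/S$ of $\x$. Write $E=E(J,\x')$.

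The vector $\z=\z(\x_s,\bt^\circ)$ is constant outside $J$. So $\z\in E$, and for every $\bm v$ the vector $\diag(\z)\bm v$ is a multiple of $\bm v$ plus a vector supported on $J$. Hence every $\B_s$ maps $E$ into $E$. It follows that $\check\bH$ maps $E\otimes\R^d$ into itself, and so does its inverse. Therefore
\[
\h'=\check\bH^{-1}\big(\A(\x')\br\otimes\x\big)\in E\otimes\R^d .
\]
Both $\ts[\x']$ and $\check\bt[\x]$ are within $\eta$ of $\ts[\x]$ in the maximum norm. Lemma~\ref{lem:compare} and \eqref{eq:working} give $\|\h'\|_{\bH}\lesssim b(\x)$ and $\|\h_{\x}-\h'\|_{\bH}\lesssim\eta\,b(\x)$. By \eqref{eq:noise},
\[
|\h_{\x}^\top\bxi|\le|\h'^\top\bxi|+|(\h_{\x}-\h')^\top\bxi|\lesssim\big(\sqrt\ell+\eta\sqrt\beta\big)b(\x)\lesssim\sqrt\ell\,b(\x).
\]
Lemma~\ref{lem:bias} now shows that the interval is valid at $\x$ when $c_0$ is large enough.
\end{proof}

\section{Lower Bound}\label{app:lower}

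\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the hypercube testing argument for linear bandits \citep[Chapter~24]{ls} on a new family of instances.

\emph{Contexts.} Let $d_0=d-1-d_1\ge16\log K$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d_0^{-1/2}\}^{d_0}$ have inner product above $1/2$ with probability at most $e^{-d_0/8}\le K^{-2}$. So there are unit vectors $\bm c_1,\dots,\bm c_{k_0}\in\R^{d_0}$ with pairwise inner products at most $1/2$.

A context consists of a uniform $j\in[k_0]$ and an independent uniform $n$-element subset $U$ of $[d_1]$. Its arms are the $2^n\le N$ unit vectors
\[
\tfrac1{\sqrt3}\big(1,\ \bm c_j,\ \bm a/\sqrt n\big),\qquad a_l\in\{\pm1\}\text{ for }l\in U,\quad a_l=0\text{ for }l\notin U .
\]

\emph{Parameters.} Outcome $K$ has reward $R$, and all other outcomes have reward zero. Put $b=2\log(20K)$ and $h=\frac14\sqrt{d_1k_0/T}$, so that $h\sqrt{d_1}\le1/8$. For $\bm\omega\in\{\pm1\}^{k_0\times d_1}$ set
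\[
\ts_K=\sqrt3\,(b,\bm0,\bm0),\qquad \ts_i=\sqrt3\,(0,\,b\bm c_i,\,-h\bm\omega_i)\quad\text{for }i\in[k_0],
\]
and set the remaining blocks to zero. Then $\|\ts\|^2\le3b^2+3k_0(b^2+1)\le9k_0b^2\le S^2$, and $k\le k_0+2$.

\emph{Gaps.} Fix a context $(j,U)$, and let $q_i=\exp(\x^\top\ts_i-b)$ and $Z=\sum_{i=0}^Kq_i$. The following bounds hold even if the entries of $\bm\omega$, and those of $\bm a$ on $U$, range over $[-1,1]$. We have $q_K=1$ and $q_j\in[0.88,1.14]$. Every other $q_i$ is at most $1.14\,e^{-b/2}\le0.06/K$. Thus $1\le Z\le2.2$ and $\mu=R/Z$. For $l\in U$,
\[
\omega_{jl}\frac{\partial\mu}{\partial a_l}=\frac{Rh}{\sqrt n\,Z^2}\sum_{i=1}^{k_0}q_i\,\omega_{il}\omega_{jl}\ge\frac{Rh}{\sqrt n}\cdot\frac{0.88-0.06}{2.2^2}\ge\frac{Rh}{6\sqrt n}.
\]
So the best arm agrees with $\bm\omega_j$ on $U$, and each wrong sign adds at least $Rh/(3\sqrt n)$ to the gap.

\emph{Information.} Flipping $\omega_{il}$ changes only the $i$th logit. The change has size $2h/\sqrt n$ if $l\in U$ and is zero otherwise. The second derivative of the log-partition function in this logit is at most $z_i$. Hence, when $l\in U$, the Kullback--Leibler divergence between the two outcome laws is at most $2h^2/n$ if $j=i$, and at most $2h^2/(nk_0)$ if $j\ne i$. By the chain rule, the divergence between the laws of the whole history is at most
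\[
T\cdot\frac n{d_1}\cdot\frac{2h^2}n\cdot\frac2{k_0}=\frac14 .
\]
By Pinsker's inequality, their total variation distance is less than $1/2$.

\emph{Conclusion.} Draw $\bm\omega$ uniformly. The context $(j,U)$ of round $t$ is independent of $\bm\omega$ and of the past. Pairing the instances that differ only in $\omega_{jl}$ shows that, for each $l\in U$, the learner chooses the wrong sign with probability at least $1/4$. The average regret is therefore at least
\[
T\cdot\frac n4\cdot\frac{Rh}{3\sqrt n}=\frac R{48}\sqrt{k_0d_1nT},
\]
and some $\bm\omega$ attains at least the average.
\end{proof}

\section{General Lemmas and Results}

Let $\psi(\bm a)=\log(1+\sum_{i=1}^Ke^{a_i})$, so that $\z(\x,\bt)=\nabla\psi(\bt[\x])$ and $\A(\x,\bt)=\nabla^2\psi(\bt[\x])$. With $v_0=0$, the form $\bm v^\top\nabla^2\psi(\bm a)\bm v$ is the variance of $v_y$ when $y$ has logits $\bm a$.

\begin{lemma}[Comparison]\label{lem:compare}
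If $\|\bm a-\bm a'\|_\infty\le c$, then $e^{-2c}\nabla^2\psi(\bm a)\preceq\nabla^2\psi(\bm a')\preceq e^{2c}\nabla^2\psi(\bm a)$.

Moreover, let $\A=\A(\x)$, and let $\A'$ be an average of matrices $\nabla^2\psi(\bm a')$ with $\|\bm a'-\ts[\x]\|_\infty\le\eta$. Then $\A/2\preceq\A'\preceq2\A$, and
\[
\|\A^{-1/2}(\A'-\A)\A^{-1/2}\|\le3\eta,\qquad
\|\A\br\otimes\x\|_{\bH^{-1}}\le b(\x),\qquad
\|(\A'-\A)\br\otimes\x\|_{\bH^{-1}}\le3\eta\,b(\x).
\]
\end{lemma}
\begin{proof}
The outcome probabilities $p_i$ under $\bm a$ and $\bm a'$ have ratios in $[e^{-2c},e^{2c}]$, and $\Var(v_y)=\min_u\sum_ip_i(v_i-u)^2$. This proves the first claim. Since $\eta\le1/4$, we have $e^{2\eta}\le1+3\eta\le2$, which gives the next two. For the last two, note that $\|\bH^{-1/2}(\A^{1/2}\otimes\x)\|^2=\phi(\F(\x),\bH)$. Apply this matrix to the vectors $\A^{1/2}\br$ and $\A^{-1/2}(\A'-\A)\br$, whose norms are at most $\sigma(\x)$ and $3\eta\sigma(\x)$.
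\end{proof}

\begin{lemma}[Potential lemma for clustered outcomes]\label{lem:potential}
Let $\lambda'\ge\lambda/T$, let $\bm Y_j\succeq0$, and put $\W_j=\lambda'\I+\sum_{i\le j}\bm Y_i$. Write $\Sigma=\sum_j\min\{1,\phi(\bm Y_j,\W_{j-1})\}$.
\begin{enumerate}
\item[(a)] If the matrices are $D\times D$ and $\|\sum_j\bm Y_j\|\le T$, then $\Sigma\le D\log_2(1+T^2/\lambda)$. For $D=d$ this bound is $P_0$.
\item[(b)] Suppose that $\bG_j/2\preceq\bm Y_j\preceq2\bG_j$, where $\bG_j=\sum_l\gamma_{jl}\F(\x_{jl})$ with $\|\x_{jl}\|\le1$, $\gamma_{jl}\ge0$ and $\sum_{j,l}\gamma_{jl}\le T$. Then $\Sigma\le P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the usual determinant argument \citep{abbasi}. We have
\[
\min\{1,\phi(\bm Y_j,\W_{j-1})\}\le\log_2\big(1+\phi(\bm Y_j,\W_{j-1})\big)\le\log_2\frac{\det\W_j}{\det\W_{j-1}},
\]
and the sum telescopes.

For (b), use Definition~\ref{def:k} to partition $\{0,\dots,K\}$ into $k$ non-empty clusters, each with its vectors $\ts_i$ in one unit ball. Let $\bar p(\x)$ be the outcome distribution obtained by replacing every $\ts_i$, including $\ts_0=\bm0$, by the center of its ball. It is uniform within each cluster, and $\bar p_i(\x)/z_i(\x)\in[e^{-2},e^2]$. Let $\bm q=\bm q(\x)\in\R^k$ be its vector of cluster probabilities. Define the $2kd\times2kd$ matrix
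\[
\bm Z(\x)=\begin{pmatrix}\diag(\bm q)-\bm q\bm q^\top&\bm0\\\bm0&\diag(\bm q)\end{pmatrix}\otimes\x\x^\top,\qquad \bm0\preceq\bm Z(\x)\preceq\I .
\]

We construct an order-preserving linear map $\Phi$, independent of $\x$, that sends $\bm Z(\x)$ to $\F(\x)$ up to a constant factor. For $\bm a\in\R^{Kd}$, put $\bm a_0=\bm0$, and let $\bar{\bm a}_c$ be the mean of the $\bm a_i$ over cluster $c$. View $\R^{2kd}$ as two groups of $k$ blocks, each indexed by the clusters. Let $\bm\Pi_*\bm a$ have the blocks $\bar{\bm a}_c$ in the first group and zeros in the second. For $i\in c$, let $\bm\Pi_i\bm a$ have $(\bm a_i-\bar{\bm a}_c)/\sqrt{|c|}$ in block $c$ of the second group and zeros elsewhere. Set
\[
\Phi(\bm U)=\bm\Pi_*^\top\bm U\bm\Pi_*+\sum_{i=0}^K\bm\Pi_i^\top\bm U\bm\Pi_i .
\]
Since $\bm a^\top\Phi(\I)\bm a=\sum_c|c|^{-1}\sum_{i\in c}\|\bm a_i\|^2$, we have $\Phi(\I)\preceq\I$. By the law of total variance,
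\[
\bm a^\top\Phi(\bm Z(\x))\bm a=\Var_{c\sim\bm q}(\bar{\bm a}_c^\top\x)+\sum_c\frac{q_c}{|c|}\sum_{i\in c}\big((\bm a_i-\bar{\bm a}_c)^\top\x\big)^2=\Var_{i\sim\bar p(\x)}(\bm a_i^\top\x).
\]
The form $\bm a^\top\F(\x)\bm a$ is the variance of $\bm a_i^\top\x$ under the true outcome distribution. As in Lemma~\ref{lem:compare}, it follows that
\[
e^{-2}\Phi(\bm Z(\x))\preceq\F(\x)\preceq e^2\Phi(\bm Z(\x)).
\]

Let $\bm Z_j=\sum_l\gamma_{jl}\bm Z(\x_{jl})$ and $\bm U_j=\lambda'\I+\sum_{i\le j}\bm Z_i$. Since $2e^2\le15$, we have $\bm Y_j\preceq15\Phi(\bm Z_j)$ and $\Phi(\bm U_{j-1})\preceq15\W_{j-1}$. Thus $\bm Z_j\preceq a\bm U_{j-1}$ implies $\bm Y_j\preceq225a\W_{j-1}$. In other words,
\[
\phi(\bm Y_j,\W_{j-1})\le225\,\phi(\bm Z_j,\bm U_{j-1}).
\]
Part (a), applied to the $\bm Z_j$ with $D=2kd$, gives $\Sigma\le450kP_0=P$.
\end{proof}

The next lemma uses the standard square-root likelihood argument; see, for example, \citet{tz}.

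\begin{lemma}[Likelihood estimates]\label{lem:mle}
Let $\cI$ be a set of rounds such that whether $s\in\cI$ is decided before $y_s$ is drawn. With probability at least $1-\delta$, the following holds for all $t$. Put $\hat\bt=\MLE(\cI\cap[t])$ and $\err=\hat\bt-\ts$, and let $\V=\V(\cI_0)$ for any $\cI_0\subseteq\cI\cap[t]$. Then:
\begin{enumerate}
\item[(a)] $\|\err\|^2_{\I_K\otimes\V}\le9\kappa\beta$;
\item[(b)] $\hat\bt$ is accurate at every arm certified by $\V$;
\item[(c)] $\sum_{s\in\Psi}\|\err[\x_s]\|^2_{\A_s}\le14\beta$ for every $\Psi\subseteq\cI\cap[t]$ whose arms are certified by $\V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\begin{align*}
D_s(\bt)&=\tfrac12\psi(\bt[\x_s])+\tfrac12\psi(\ts[\x_s])-\psi\big(\tfrac12(\bt+\ts)[\x_s]\big)=-\log\sum_{i=0}^K\sqrt{z_i(\x_s,\bt)z_i(\x_s)}\ \ge0,\\
X_s(\bt)&=D_s(\bt)+\tfrac12\log\big(z_{y_s}(\x_s,\bt)/z_{y_s}(\x_s)\big).
\end{align*}
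For fixed $\bt$, the process $\exp\big(\sum_{s\in\cI\cap[t]}X_s(\bt)\big)$ is a martingale with mean one. The gradient of $X_s$ is $\frac12\big(\bm m_s-\z(\x_s,\frac12(\bt+\ts))\big)\otimes\x_s$, which has norm at most one. Apply Ville's inequality on a $1/T$-net of the ball $\|\bt\|\le S$, of size at most $(1+2ST)^{Kd}$. With probability at least $1-\delta$, we obtain $\sum_{s\in\cI\cap[t]}X_s(\bt)\le\beta$ for all $t$ and all $\bt$ in the ball. At $\hat\bt$ the total log-likelihood ratio is non-negative, so
\[
\sum_{s\in\cI\cap[t]}D_s(\hat\bt)\le\beta .
\]

If the second derivative of $u\mapsto\psi((\ts+u\err)[\x_s])$ is at least $c$ on $[0,1]$, then $D_s(\hat\bt)\ge c/8$. We may always take $c=\|\err[\x_s]\|^2/\kappa$. Hence $\|\err\|^2_{\I_K\otimes\V}\le4+8\kappa\beta\le9\kappa\beta$, which is (a). For a certified arm, $\|\err[\x]\|^2\le9\kappa\beta\tau=\eta^2$, which is (b). For $s\in\Psi$, Lemma~\ref{lem:compare} then allows $c=e^{-1/2}\|\err[\x_s]\|_{\A_s}^2$. Since $8e^{1/2}\le14$, this gives (c).
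\end{proof}

\begin{lemma}[One-step expansion]\label{lem:bias}
Consider an interval built by either algorithm, and suppose that all likelihood estimates computed so far satisfy the conclusions of Lemma~\ref{lem:mle}. Then, for $s\in\Psi$,
\begin{equation}\label{eq:working}
\tfrac12\A_s\preceq\check\A_s\preceq2\A_s,\qquad \tfrac1{13}\A_s\preceq\B_s\preceq13\A_s,\qquad \tfrac1{13}\bH\preceq\check\bH\preceq13\bH .
\end{equation}
Moreover, for every arm $\x$ certified by $\V(\cI_0)$,
\[
\|\h_{\x}\|_{\bH}\lesssim b(\x),\qquad w(\x)\asymp c_0\sqrt\ell\,b(\x),\qquad \big|\hat\mu(\x)-\mu(\x)-\h_{\x}^\top\bxi\big|\lesssim\sqrt\ell\,b(\x).
\]
The implied constants do not depend on $c_0$.
\end{lemma}
\begin{proof}
For $s\in\Psi$, the reference estimate of round $s$ is accurate at $\x_s$, and so are the current $\check\bt$ and $\hat\bt$. In Algorithm~\ref{alg:batch} we have $\B_s=\check\A_s$. In Algorithm~\ref{alg:rs} we have $\|(\bt^\circ-\ts)[\x_s]\|_\infty\le1+\eta\le5/4$. Since $e^{5/2}\le13$, Lemma~\ref{lem:compare} gives \eqref{eq:working}.

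Write $b=b(\x)$ and $\h=\h_{\x}$. Both $\check\bt$ and $\hat\bt$ are accurate at $\x$. Lemma~\ref{lem:compare} and \eqref{eq:working} give the claim about $w(\x)$, and also
\[
\|\h\|_{\bH}\le13\,\|\g(\x,\check\bt)\|_{\bH^{-1}}\le26b .
\]

Let $\err=\hat\bt-\ts$. By Lemma~\ref{lem:mle}, $\|\err\|_{\bm\Lambda}^2\le9\ell$ and $\|\err\|_{\bH}^2\le9\ell+14\beta\le25\beta$. Put $\tilde\A(\x)=\int_0^1\A(\x,\ts+u\err)\,du$. Then
\[
\mu(\x,\hat\bt)-\mu(\x)=\big(\tilde\A(\x)\br\otimes\x\big)^\top\err,\qquad
\bm m_s-\z(\x_s,\hat\bt)=\bm\epsilon_s-\tilde\A(\x_s)\,\err[\x_s].
\]
The identity $\g(\x,\check\bt)=\check\bH\h$ gives
\[
\g(\x,\check\bt)^\top\err=\h^\top\bm\Lambda\err+\sum_{s\in\Psi}\h[\x_s]^\top\B_s\,\err[\x_s].
\]
Substituting these three identities into the definition of $\hat\mu$ yields
\begin{align*}
\hat\mu(\x)-\mu(\x)-\h^\top\bxi={}&\Big(\big(\tilde\A(\x)-\A(\x,\check\bt)\big)\br\otimes\x\Big)^\top\err+\h^\top\bm\Lambda\err\\
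&+\sum_{s\in\Psi}\h[\x_s]^\top\B_s\check\A_s^{-1}\big(\check\A_s-\tilde\A(\x_s)\big)\err[\x_s].
\end{align*}
We bound the absolute value of each term. By Lemma~\ref{lem:compare}, the first is at most $6\eta b\cdot5\sqrt\beta$. The second is at most $\|\h\|_{\bm\Lambda}\|\err\|_{\bm\Lambda}\le26b\cdot3\sqrt\ell$. For the third, \eqref{eq:working} and Lemma~\ref{lem:compare} give
\[
\big\|\A_s^{-1/2}\B_s\check\A_s^{-1}\big(\check\A_s-\tilde\A(\x_s)\big)\A_s^{-1/2}\big\|\le13\cdot2\cdot6\eta .
\]
By Cauchy--Schwarz, the third term is then at most $156\eta\,\|\h\|_{\bH}\|\err\|_{\bH}\lesssim\eta\sqrt\beta\,b$. Since $\eta\sqrt\beta=\sqrt\ell/4$, all three terms are $O(\sqrt\ell\,b)$.
\end{proof}

\end{document}
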